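# The neighborhood radius needed for rapid mixing in Bayesian learning of sparse, shallow DAG models with random edge weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known rapid mixing guarantee for the posterior distribution on Markov equivalence classes requires a strong beta-min condition, which typical edge weights violate. We determine, up to a constant factor, how large the moves of a sampler must be when the weights are random and this condition is dropped. Consider a Gaussian DAG model on $p$ nodes with bounded degree, error variances of constant order, and independent edge weights with bounded supports and densities. Let the edge penalty be a large multiple of $\log p$, and let $(\log p)^2\le n\le p$. If the depth of the DAG is at most a small multiple of $\log n$, then with high probability a random walk Metropolis–Hastings algorithm, whose moves amount to $O(\log p/\log n)$ edge additions and deletions, mixes in polynomial time on a set of posterior mass $1-o(1)$. The sampler can be set up from the data in polynomial time. Conversely, let $n=p^{o(1)}$. For a DAG of depth one and degree nine with uniform weights, the posterior shatters into well-separated cells. Every chain whose moves are smaller by a suitable constant factor then has superpolynomial mixing time on every set of posterior mass at least $1/2$.

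*Keywords:* canonical paths; characteristic imsets; faithfulness; Markov equivalence classes; random walk Metropolis–Hastings; rapid mixing; shattering.

## 1 Introduction

### 1.1 Gaussian DAG models with typical edge weights

A Gaussian directed acyclic graph (DAG) model expresses each of $p$ variables as a linear function of its parents plus independent noise. Observational data identify the DAG at best up to Markov equivalence. Bayesian structure learning therefore aims at a posterior distribution on equivalence classes, often from a sample of size $n\ll p$.

High-dimensional theory usually assumes strong faithfulness or a strong beta-min condition [24]. These require the relevant nonzero partial correlations or regression coefficients to be detectably large, so that a single class can be selected. Typical weights do not satisfy them [23]. If order $p$ weights are drawn uniformly from $[-1,1]$, the smallest has magnitude of order $1/p$, and near-cancellations between paths occur as well. The posterior may then be spread over many classes. This is the case in which posterior samples say more than a point estimate, and it is the case studied here.

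### 1.2 MCMC algorithms and their neighborhoods

Maximizing the score of a Bayesian network is NP-hard in the worst case [5], and large posteriors are explored by Markov chain Monte Carlo (MCMC). The classical sampler changes one edge at a time [17]. Later samplers resample several parent sets at once [10, 11, 19, 22], and the evidence that these larger moves help is empirical. Single-edge moves can be slow even within one equivalence class [2].

The closest earlier work is that of Zhou and Chang [26]. Building on the analysis of variable selection in [25], they proved rapid mixing of RW-GES, a sampler on equivalence classes that adds, deletes or swaps one edge. They assume a beta-min condition and a degree bound for the minimal I-map of every ordering. Their posterior is then unimodal and concentrates on the true class. Restricted spectral gaps extend such arguments to additional modes of negligible mass [1, 4].

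In their Supplement I, Zhou and Chang discuss the failure of the strong beta-min condition and suggest that a larger neighborhood may restore rapid mixing. We ask whether it does, and how much larger it has to be.

### 1.3 Overview of the paper

We measure a move by the number of edge additions and deletions it amounts to, and call the largest such number the radius of the sampler. For Gaussian DAGs of bounded degree and small depth with random weights, and for $(\log p)^2\le n\le p^{o(1)}$, the critical radius has order
$$\frac{\log p}{\log n}.$$
A large multiple of this radius suffices for every such DAG, on a search space that carries almost all the posterior mass. A small multiple fails for one such DAG, on every search space that carries half the mass. Corollary 1 gives the precise statement.

Section 2 replaces unimodality by an exchange condition on pairs of models. Its proof combines the encoding argument of Jerrum and Sinclair [16] with a weak Poincaré inequality. Our use of such inequalities for annealing follows Huang et al. [15].

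Section 3 shows that the difference between two equivalence classes splits into pieces that can be exchanged independently, despite the acyclicity constraint. It uses characteristic imsets [14], and the resulting representation is a polymer model in the sense of [13].

Section 4 shows that the failures of adjacency and orientation faithfulness [20] can be charged to a sparse set of nodes, and that the score penalizes errors away from this set. Percolation of rare regions has been used in a similar way for random field Ising models [12].

Section 5 contains the main results: rapid mixing (Theorem 3), initialization in polynomial time (Theorem 4), and the matching lower bound (Theorem 5). Section 6 discusses limitations. The proofs are in Supplements A–E.

## 2 Mixing time bounds under an exchange condition

Let $\Theta$ and $\mathcal L$ be nonempty collections of subsets of a finite set $\Omega$, and let $\pi>0$ be a distribution on $\Theta$, extended by zero. The lazy random walk Metropolis–Hastings (MH) chain $\mathbf P$ stays put with probability $1/2$. Otherwise it draws $V$ uniformly from $\mathcal L$ and moves from $\theta$ to $\theta\triangle V$ with probability $\min\{1,\pi(\theta\triangle V)/\pi(\theta)\}$. Let $T_{\rm mix}$ be the time needed to come within total variation distance $1/4$ of $\pi$ from the worst start.

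Fix $\mathcal A\subseteq\Theta$, a base point $o\subseteq\Omega$, and a rule that partitions each subset of $\Omega$ into an ordered list of at most $p$ pieces.

**Condition 1.** For any $\theta,\theta'\in\mathcal A$, let $U_1,\dots,U_l$ be the pieces of $(\theta\triangle o)\cup(\theta'\triangle o)$, and put
$$V_i=U_i\cap(\theta\triangle\theta'),\qquad z_i=\theta\triangle(V_1\cup\dots\cup V_i),\qquad \bar z_i=\theta'\triangle(V_1\cup\dots\cup V_i).$$
Then (i) each nonempty $V_i$ belongs to $\mathcal L$, and (ii) $z_i,\bar z_i\in\Theta$ and $\pi(z_i)\pi(\bar z_i)=\pi(\theta)\pi(\theta')$ for each $i$.

**Theorem 1.** *Assume Condition 1 and let $\tau=4p|\mathcal L|$. For any $f\colon\Theta\to\mathbb R$ and integer $t\ge0$,*
$$\operatorname{Var}_\pi(\mathbf P^tf)\le e^{-t/\tau}\operatorname{Var}_\pi(f)+\pi(\mathcal A^c)(\max f-\min f)^2.$$
*If $\mathcal A=\Theta$, then $T_{\rm mix}\le\lceil\tau\log(4/\min_{\theta\in\Theta}\pi(\theta))\rceil$.*

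*Proof.* See Supplement A. ∎

Condition 1 does not require any single state to have appreciable mass.

## 3 A cluster sampler and its canonical paths

### 3.1 Notation and posterior distribution

Fix $d\ge2$, and let $\mathcal C$ be the set of equivalence classes of DAGs on $[p]$ with maximum degree at most $d$. We write $[G]$ for the class of $G$, $|G|$ for its number of edges, and $\mathrm{Pa}_v(G)$ for the parents of $v$. Every node is its own ancestor. The depth of a DAG is the number of edges in its longest directed path.

The graph $H(\mathcal E)$ joins two nodes if they have a common ancestor in a member of $\mathcal E$. This means that they are d-connected given $\emptyset$, so the choice of member is irrelevant. For any graph $H$, the graph $H^r$ joins nodes at distance at most $r$.

Let $X$ be the $n\times p$ data matrix and $\hat\Sigma=X^\top X/n$. Partial variances, covariances and correlations are written $\Sigma_{v|S}$, $\Sigma_{uv|S}$ and $\rho_{uv|S}$, with hats for the sample versions. Define
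$$\psi_v(S)=-\lambda|S|-\frac{\tilde n}{2}\log\hat\Sigma_{v|S},\qquad \psi(G)=\sum_v\psi_v(\mathrm{Pa}_v(G)),$$
where $\alpha n\le\tilde n\le2n$ for a constant $\alpha\in(0,1]$. Equivalent DAGs have equal scores [26, Lemma 3]. Our target is
$$\pi_n(\mathcal E)\propto e^{\psi(\mathcal E)},\qquad\mathcal E\in\mathcal C.$$
This is the empirical Bayes posterior of [26], with $\tilde n=\alpha n+\kappa$ and $e^\lambda=c_1p^{c_2}\sqrt{1+\alpha/\gamma}$ in their notation. We use the single degree bound of their implementation.

### 3.2 Differences between equivalence classes

**Definition 1 (radius).** A step adds one edge to, or deletes one edge from, a member DAG of the current class, as in greedy equivalence search [6]. Let $\operatorname{dist}(\mathcal E,\mathcal E')$ be the least number of steps from $\mathcal E$ to $\mathcal E'$. The *radius* of a chain is the largest distance covered by one transition.

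For example, RW-GES has radius at most two.

A set of nodes is *marked* in $G$ if one of its elements has all the others as parents. Two DAGs on the same nodes are equivalent if and only if they have the same marked pairs and triples, and then all their marked sets agree [14].

We identify a class with its family $F(\mathcal E)$ of marked pairs and triples, and put $\mathcal E\ominus\mathcal E'=F(\mathcal E)\triangle F(\mathcal E')$. For a family $V$ of pairs and triples, $\langle V\rangle$ is the union of its members. If $F(\mathcal D)\triangle V$ is the family of a class in $\mathcal C$, we denote that class by $\mathcal D\oplus V$ and set
$$\Delta_{\mathcal D}(V)=\psi(\mathcal D\oplus V)-\psi(\mathcal D).$$

**Lemma 1.** *For $\mathcal E,\mathcal E'\in\mathcal C$, we have $\operatorname{dist}(\mathcal E,\mathcal E')\le2d\,|\langle\mathcal E\ominus\mathcal E'\rangle|$.*

*Proof.* See Supplement B. ∎

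**Definition 2 (pieces).** Let $\mathcal D\in\mathcal C$ and let $U$ be a family of pairs and triples. Join two nodes of $\langle U\rangle$ if they lie in a common member of $U$ or are adjacent in $H(\mathcal D)$. The connected components partition $U$ into its *$\mathcal D$-pieces*.

**Lemma 2.** *Let $U_1,\dots,U_l$ be the $\mathcal D$-pieces of $U$, and let $V\subseteq U$. Then $\mathcal D\oplus V$ exists if and only if every $\mathcal D\oplus(V\cap U_i)$ exists. In that case the following hold.*

*(i) $\Delta_{\mathcal D}(V)=\sum_i\Delta_{\mathcal D}(V\cap U_i)$.*

*(ii) If $u,v$ are adjacent in $H(\mathcal D\oplus V)$ but not in $H(\mathcal D)$, then both lie within $H(\mathcal D)$-distance one of the same $\langle U_i\rangle$. In particular, $H(\mathcal D\oplus V)$ has no edge between $\langle U_i\rangle$ and $\langle U_j\rangle$ for $i\ne j$.*

*Proof.* See Supplement B. ∎

### 3.3 The cluster sampler

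Put
$$I(u,v\mid S)=-\frac{\tilde n}{2}\log(1-\hat\rho_{uv|S}^2)=\psi_v(S\cup\{u\})-\psi_v(S)+\lambda.$$
Call $u,v$ *significant given $S$* if $I(u,v\mid S)\ge\lambda/2$. Let $L_1$ be the graph of pairs that are significant given some $S$ with $|S|<d$, and let $L=L_1^2$.

**Definition 3 (cluster sampler).** Fix a center $\mathcal D\in\mathcal C$ and an integer $k\ge1$.

- The search space $\mathcal X(\mathcal D)$ consists of all $\mathcal E\in\mathcal C$ whose skeleton lies in $L$ and for which every $\mathcal D$-piece $V$ of $\mathcal E\ominus\mathcal D$ satisfies $\Delta_{\mathcal D}(V)\ge-\lambda|V|/(20d)$.
- The list $\mathcal L(\mathcal D)$ consists of all families $V$ of at most $k$ pairs and triples, each connected in $L$, such that $\langle V\rangle$ lies in a set of at most $k$ nodes that is connected in $L\cup H(\mathcal D)$.

The *cluster sampler* is the lazy MH chain with list $\mathcal L(\mathcal D)$ and target $\pi_n(\cdot\mid\mathcal X(\mathcal D))$.

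By Lemma 1, its radius is at most $2dk$. Its canonical paths exchange one $\mathcal D$-piece at a time.

## 4 High-dimensional localization of the posterior

### 4.1 High-dimensional setup

Let $G^*$ be the true DAG, and write $\mathcal E^*=[G^*]$, $H=H(\mathcal E^*)$ and $\Delta_*=\Delta_{\mathcal E^*}$. Given the weights $b_{uv}$, the rows of $X$ are independent copies of the solution of
$$\mathsf X_v=\sum_{u\in\mathrm{Pa}_v(G^*)}b_{uv}\mathsf X_u+\mathsf e_v,$$
where the $\mathsf e_v\sim N(0,\omega_v)$ are independent. Let $\Sigma$ be the covariance matrix of $\mathsf X$. Probabilities refer to both the weights and the data. Fix $a\ge1$.

- **(A1)** $G^*$ has maximum degree at most $d$, and $\omega_v\in[1/a,a]$. The weights are independent, lie in $[-a,a]$, and have densities bounded by $a$.
- **(A2)** For some $\Gamma\ge2$, each node shares an ancestor with at most $\Gamma$ nodes, itself included, and $\max_v\Sigma_{vv}\le\Gamma$ almost surely.
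- **(A3)** $\lambda\ge C_1\log(np)$ and $n\ge\Gamma^{C_2}\lambda$.

Here $C_1,C_2$ are sufficiently large constants, and $\Gamma$ may grow with $p$. All constants depend only on $d,a,\alpha$. The letters $c,C$ denote positive constants that may change between occurrences, and $C_2$ is chosen after all other constants in the proofs. We take $p$ sufficiently large throughout, and operations on real numbers have unit cost. Put
$$\zeta=n/\lambda,\qquad \ell=\lceil\log p/\log\zeta\rceil.$$

**Example 1.** Assume (A1), $n\le p$, and $\lambda=c_2\log p$ with a fixed $c_2\ge2C_1$. Then (A2) and (A3) hold in the following cases, as verified in Supplement C.5.

(a) $G^*$ has depth $h$ and $n\ge C^{h+1}\lambda$. For bounded depth, $n$ may have order $\log p$.

(b) $G^*$ is an arbitrary graph of degree at most $d$, oriented by a uniformly random ordering, and $n\ge p^\epsilon$ for a fixed $\epsilon>0$. If $|b_{uv}|\le1/d$, then $n\ge(\log p)^C$ suffices. Both claims hold with probability $1-o(1)$ over the ordering.

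The skeleton may be connected, and even an expander.

### 4.2 Localization results

Call a set of nodes *clustered* if it is connected in $H^{2d+17}$.

**Theorem 2.** *Fix $\delta>0$ and assume (A1)–(A3), with $C_2$ large enough in terms of $\delta$. With probability at least $1-p^{-1}$, there is a set $W\subseteq[p]$ for which the following hold, with $C$ independent of $\delta$.*

*(i) $L\subseteq H^{2d}$, and the range of $\psi$ on $\mathcal C$ has length at most $Cnp\log n$.*

*(ii) Every clustered set $Q$ satisfies $|Q\cap W|\le\delta|Q|+C\ell$.*

*(iii) Whenever $\mathcal E^*\oplus U$ exists,*
$$\Delta_*(U)\le-\frac{\lambda}{5d}|U|+C\lambda\,|\langle U\rangle\cap W|.\tag{1}$$

*(iv) The procedure in Supplement C.4 computes from $X$, in polynomial time, a pilot class $\mathcal E_0\in\mathcal C$ whose skeleton lies in $L_1$ and which satisfies $\langle\mathcal E_0\ominus\mathcal E^*\rangle\subseteq W$.*

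*Proof.* See Supplement C. ∎

By (iii), a deviation from the truth is competitive only if a constant fraction of its nodes lies in $W$. By (ii), a clustered deviation of this kind has $O(\ell)$ nodes.

## 5 Mixing time results

### 5.1 Rapid mixing of the cluster sampler

**Theorem 3.** *Assume (A1)–(A3), and let $k=C_3\ell$ for a suitable integer constant $C_3$. With probability at least $1-p^{-1}$, the following hold for every center $\mathcal D\in\mathcal X(\mathcal E^*)$, and in particular for every posterior mode.*

*(i) $\pi_n(\mathcal X(\mathcal D))\ge1-e^{-\lambda/(30d)}$.*

*(ii) The cluster sampler has radius at most $2dC_3\ell$, and its mixing time on $\mathcal X(\mathcal D)$ is at most $(np)^5$.*

*(iii) Given $\mathcal D$, the list can be built, and each iteration performed, in time polynomial in $n$ and $p$.*

*Proof.* See Supplement D.2. ∎

### 5.2 Finding a center

We reach a valid center by annealing from the pilot class. For $s\in[0,1]$, let
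$$\psi^s(\mathcal E)=s\,\psi(\mathcal E)-(1-s)\lambda|\mathcal E\ominus\mathcal E_0|,\qquad\pi^s\propto e^{\psi^s}\text{ on }\mathcal C.$$
Put $M=(np)^2$ and start at $\mathcal E_0$. For $i=1,\dots,M$, run $\lceil4p\lambda|\mathcal L(\mathcal E_0)|\rceil$ iterations of the lazy MH chain with list $\mathcal L(\mathcal E_0)$ and target $\pi^{i/M}$.

**Theorem 4.** *Under the assumptions and on the event of Theorem 3, this procedure takes time polynomial in $n$ and $p$. The law of its output is within total variation distance $e^{-\lambda/(100d)}$ of $\pi_n$. The output lies in $\mathcal X(\mathcal E^*)$ with probability at least $1-2e^{-\lambda/(100d)}$.*

*Proof.* See Supplement D.3. ∎

### 5.3 Slow mixing at smaller radii

The lower bound starts from a simple observation. Suppose independent standard normal sources feed a layer of sinks through a multiple of an orthogonal matrix, with unit error variances. Then the DAG with all edges reversed fits the distribution equally well. It is known that the sparsest I-map need not be unique without faithfulness [21]. We use a sparse orthogonal matrix on an expander, so that the two explanations are separated by a barrier proportional to the size of the graph.

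**Theorem 5.** *Let $d\ge9$ and $\ell_0=\log p/\log n$. There are constants $c,C>0$ with the following property. Suppose $\lambda\ge C\log p$ and $C\lambda\le n\le p^c$. Then there is a DAG $G^*$ of depth one and maximum degree nine such that, for unit error variances and independent $\mathrm{Unif}[-1,1]$ weights, with probability at least $1-p^{-1}$, the space $\mathcal C$ can be partitioned into a wall and a collection of cells satisfying:*

*(i) each cell has posterior mass at most $e^{-\sqrt p}$;*

*(ii) classes in different cells are at distance greater than $c\ell_0$;*

*(iii) the wall has posterior mass at most $e^{-3c\lambda\ell_0}$.*

*Consequently, if $\pi_n(\mathcal X)\ge1/2$, every chain on $\mathcal X$ with stationary distribution $\pi_n(\cdot\mid\mathcal X)$ and radius at most $c\ell_0$ has*
$$T_{\rm mix}\ge e^{c\lambda\ell_0}.$$
*Until that time its total variation distance from stationarity is $1-o(1)$, from every start outside a set of posterior mass $o(1)$.*

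*Proof.* See Supplement E. ∎

**Remark 1.** The theorem covers RW-GES and its informed versions. Its proof also applies to the posterior proportional to $e^{\psi(G)}$ on DAGs of degree at most $d$, since its counting bounds hold for DAGs as well as for classes. It therefore covers structure MCMC and every sampler that changes a bounded number of parent sets per iteration.

**Corollary 1 (critical radius).** *Let $d\ge9$, let $\lambda=c_2\log p$ with $c_2$ fixed and sufficiently large, and let $(\log p)^2\le n\le p^{o(1)}$.*

*(i) For every model of depth at most $c\log n$ that satisfies (A1), with probability $1-o(1)$, radius $C\log p/\log n$ suffices for polynomial mixing time on a set of posterior mass $1-o(1)$.*

*(ii) For one such model, with probability $1-o(1)$, every chain of radius at most $c\log p/\log n$ that targets the posterior restricted to a set of mass at least $1/2$ has mixing time at least $p^{c\log p/\log n}$.*

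*Proof.* Since $\zeta\ge\sqrt n/c_2$, we have $\ell\le C\ell_0$, and Example 1(a) allows depth $c\log n$. Apply Theorems 3 and 5. ∎

## 6 Discussion

For the models considered here, the exponent relating $p$ to $n$ governs how local a sampler can be. Bounded moves suffice when $n$ is a fixed positive power of $p$. They can fail when $n=p^{o(1)}$, even from a start drawn from the posterior itself. The reason is that an unfaithful configuration on $N$ nodes can appear, to within sampling error, with probability $n^{-O(N)}$, and there are about $p/N$ opportunities.

The results have several limitations. The constants are conservative, and the degree bound is fixed. Theorem 3 concerns a restricted search space, and we make no claim about arbitrary starts in $\mathcal C$. Assumptions (A2) and (A3) exclude very long directed paths when $n\ll p$. Theorem 5 uses a particular disconnected DAG. It limits local chains that target the posterior, and it says nothing about tempering schemes or general algorithms. Finally, when $n$ has order $\log p$, our two bounds on the radius differ by a factor of order $\log\log p$.

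# Supplementary material

## A Proof for Section 2

Write $q(z,z')=\pi(z)\mathbf P(z,z')$. If $z\triangle z'$ is a nonempty member of $\mathcal L$, then $q(z,z')=\min\{\pi(z),\pi(z')\}/(2|\mathcal L|)$.

Join $\theta,\theta'\in\mathcal A$ by the path $z_0=\theta,z_1,\dots,z_l=\theta'$, omitting trivial steps. For a step $e=(z_{i-1},z_i)$, Condition 1 gives
$$\pi(\theta)\pi(\theta')\le2|\mathcal L|\,q(e)\{\pi(\bar z_{i-1})+\pi(\bar z_i)\}.$$
Given $e$, each of $\bar z_{i-1},\bar z_i$ determines the other. They also determine $(\theta,\theta')$. Indeed,
$$z_i\triangle\bar z_i=\theta\triangle\theta',\qquad (z_i\triangle o)\cup(\bar z_i\triangle o)=(\theta\triangle o)\cup(\theta'\triangle o),$$
so all the $V_j$ can be recovered, and $e$ identifies $i$. Hence the paths through $e$ have total weight at most $4|\mathcal L|q(e)$.

Use $\operatorname{Var}_\pi f=\frac12\sum_{\theta,\theta'}\pi(\theta)\pi(\theta')\{f(\theta)-f(\theta')\}^2$. Apply Cauchy–Schwarz along the paths, which have at most $p$ steps, and bound the remaining pairs trivially. This gives
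$$\operatorname{Var}_\pi f\le\tau\langle f,(\mathbf I-\mathbf P)f\rangle_\pi+\pi(\mathcal A^c)(\max f-\min f)^2.$$
Since $\mathbf P$ is reversible with spectrum in $[0,1]$, we have $\operatorname{Var}_\pi(\mathbf Pf)\le\operatorname{Var}_\pi f-\langle f,(\mathbf I-\mathbf P)f\rangle_\pi$. Applying $\mathbf P$ does not increase $\max f-\min f$, so iteration proves the first claim.

If the initial law has density $f$ with respect to $\pi$, its distance from $\pi$ at time $t$ is at most $\frac12\operatorname{Var}_\pi(\mathbf P^tf)^{1/2}$. A point mass at $\theta$ has $\operatorname{Var}_\pi f\le1/\pi(\theta)$, which proves the second claim. ∎

## B Proofs for Section 3

*Proof of Lemma 1.* Take a member of each class and delete all its edges that meet $\langle\mathcal E\ominus\mathcal E'\rangle$. The two resulting DAGs have the same marked pairs and triples, so they are equivalent. ∎

*Proof of Lemma 2.* Fix $D\in\mathcal D$, and let $A_i$ be the set of ancestors of $\langle U_i\rangle$ in $D$. By Definition 2, the $A_i$ are disjoint.

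Suppose $G^1,\dots,G^l$ are DAGs of degree at most $d$ with $[G^i]\ominus\mathcal D\subseteq U$. Form $G$ by giving each node of $A_i$ its parents in the induced graph $G^i[A_i]$, and every other node its parents in $D$. Every edge of $G$ or $D$ that ends in $A_i$ starts in $A_i$. In particular, $G$ is acyclic.

A subset of $A_i$ is marked in $G$ if and only if it is marked in $G^i$. A set contained in no $A_i$ can be marked, in $G$ or in $D$, only through the parents of a node outside $\bigcup_iA_i$. It therefore has the same status in both. Thus
$$[G]\ominus\mathcal D=\bigcup_iU_i\cap([G^i]\ominus\mathcal D).$$
A node of $\langle U_i\rangle$ has the same neighbors in $G$ as in $G^i$, and a node outside $\langle U\rangle$ has the same neighbors as in $D$. Hence $[G]\in\mathcal C$.

Taking $G^i\in\mathcal D\oplus(V\cap U_i)$ for all $i$ proves one direction of the existence claim. Taking $G^i\in\mathcal D\oplus V$ and $G^j=D$ for $j\ne i$ proves the other. Moreover,
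$$\psi(G)-\psi(D)=\sum_i\{\psi(G^i[A_i])-\psi(D[A_i])\}.$$
Replacing all $G^j$ with $j\ne i$ by $D$ identifies the $i$th term with $\Delta_{\mathcal D}(V\cap U_i)$. This proves (i).

For (ii), let $w$ be a common ancestor of $u,v$ in $G$. If $w\notin\bigcup_iA_i$, both paths from $w$ use only edges of $D$. If $w\in A_i$, the last node of $A_i$ on the path to $u$ is an ancestor in $D$ both of $u$ and of a node of $\langle U_i\rangle$. The same holds for $v$. The last claim follows because different $\langle U_i\rangle$ are disjoint and nonadjacent in $H(\mathcal D)$. ∎

## C Proofs for Section 4

### C.1 A uniform likelihood bound

For each class, fix in advance a member $G$ and a topological ordering of $G$. Let $\mathrm{Pre}_v$ be the set of nodes before $v$, and define $r_v\ge0$ by
$$r_v^2=1-\Sigma_{v|\mathrm{Pre}_v}/\Sigma_{v|\mathrm{Pa}_v}.$$
Conditioning reduces variance. Hence, for $u\in\mathrm{Pre}_v\setminus\mathrm{Pa}_v$,
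$$r_v\ge|\rho_{uv|S}|\quad\text{whenever }\mathrm{Pa}_v\subseteq S\subseteq\mathrm{Pre}_v\setminus\{u\}.\tag{2}$$

**Lemma C1.** *Let $\Sigma$ be fixed and positive definite, with $N_p(0,\Sigma)$ Markov with respect to a DAG $G^*$ of degree at most $d$. Let $z\ge\log p$ and $n\ge Cz$. With probability at least $1-4e^{-3z}$:*

*(i) for all $|S|\le2d^2$ and distinct $u,v\notin S$, we have $|\hat\rho_{uv|S}-\rho_{uv|S}|\le C\sqrt{z/n}$ and $\frac12\le\hat\Sigma_{v|S}/\Sigma_{v|S}\le2$;*

*(ii) for every $[G]\in\mathcal C$, with $m=|[G]\ominus[G^*]|$,*
$$\psi(G)-\psi(G^*)\le-\lambda(|G|-|G^*|)-\frac{\tilde n}{8}\sum_vr_v^4+Cmz.$$

*Proof.* The singular values of an $n\times j$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [7]. By a union bound, with probability at least $1-2e^{-3z}$,
$$(1-\xi)\Sigma_T\preceq\hat\Sigma_T\preceq(1+\xi)\Sigma_T\quad\text{for all }|T|\le2d^2+2,$$
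where $\xi=C\sqrt{z/n}\le1/2$. These inequalities pass to Schur complements, which gives (i).

Let $\varphi$ denote the true density and its marginals and conditionals, and put $\varphi_G(x)=\prod_v\varphi(x_v\mid x_{\mathrm{Pa}_v})$. Define
$$g(T)=\tfrac n2\{\operatorname{tr}(\Sigma_T^{-1}\hat\Sigma_T)-|T|-\log\det(\Sigma_T^{-1}\hat\Sigma_T)\},$$
so that $0\le g(T)\le Cz$ for $|T|\le d+1$. If $x_1,\dots,x_n$ are the rows of $X$, then
$$-\tfrac n2\log\det\hat\Sigma_T=g(T)+\sum_i\log\varphi(x_{i,T})+\tfrac n2|T|(1+\log2\pi).$$
Consequently, up to a term that does not depend on $G$,
$$\psi(G)+\lambda|G|=\frac{\tilde n}{n}\Big[\sum_v\{g(\mathrm{Pa}_v\cup\{v\})-g(\mathrm{Pa}_v)\}+\sum_i\log\varphi_G(x_i)\Big].\tag{3}$$

By Möbius inversion, $g(T)=\sum_{R\subseteq T}\tilde g(R)$ with $|\tilde g(R)|\le Cz$. The first sum in (3) equals the sum of $\tilde g(R)$ over all sets $R$ marked in $G$. Suppose $R$ is marked in exactly one of $G,G^*$. Then the graphs induced on $R$ are not equivalent, so $R$ contains a member of $[G]\ominus[G^*]$. Each node lies in at most $C$ marked sets of either DAG. So the first sums for $G$ and $G^*$ differ by at most $Cmz$.

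For the second sum, recall that the Hellinger affinity of two normal laws with variances $s_1^2,s_2^2$ is at most $\{2s_1s_2/(s_1^2+s_2^2)\}^{1/2}$, whatever their means. For the laws of $\mathsf X_v$ given $\mathrm{Pa}_v$ and given $\mathrm{Pre}_v$, this bound equals $\{1-r_v^4/(2-r_v^2)^2\}^{1/4}\le e^{-r_v^4/16}$. Integrating the variables in reverse order gives
$$\int\sqrt{\varphi\,\varphi_G}\le\exp\Big(-\sum_vr_v^4/16\Big).$$
By Markov's inequality, except with probability $e^{-6mz}$,
$$\sum_i\log\frac{\varphi_G(x_i)}{\varphi(x_i)}\le-\frac n8\sum_vr_v^4+12mz.$$
There are at most $p^{3m}$ classes with a given $m\ge1$, so the total failure probability is at most $2e^{-3z}$. Since $\varphi_{G^*}=\varphi$, this proves (ii). For $m=0$, both sides of (ii) vanish. ∎

In Supplements C.2–C.4 we work on this event with $z=\log p$, applying the lemma conditionally on the weights. Put $\eta=\zeta^{-1/5}$. By (A3), for $|S|\le2d^2$,
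$$\rho_{uv|S}=0\ \Rightarrow\ I(u,v\mid S)<\lambda/2,\qquad|\rho_{uv|S}|\ge\eta\ \Rightarrow\ I(u,v\mid S)>d^2\lambda.\tag{4}$$
The diagonal entries of $\Sigma^{-1}$ are at most $a+da^3$. Hence all conditional variances lie in $[\nu,\Gamma]$, where $\nu=1/(a+da^3)$. This gives the bound on the range of $\psi$.

If $u,v$ are not connected in $H[S\cup\{u,v\}]$, then $\rho_{uv|S}=0$. So $L_1\subseteq H^d$, and Theorem 2(i) follows.

### C.2 Charging near-unfaithfulness to nodes

Let $|S|\le d^2$ and $u,v\notin S$. Call $(u,v,S)$ a *test* if one of the following holds in $G^*$:

- (a) $u$ and $v$ are adjacent;
- (b) $u\to x\leftarrow v$ for some $x\in S$;
- (c) $u,x,v$ is a path on which $x$ is not a collider, and $x\notin S$.

Its *carrier* is $S\cup\{u,v\}$, together with $x$ in case (c).

**Lemma C2.** *There is a set $B\subseteq[p]$, determined by the weights, such that $|\Sigma_{uv|S}|\ge\zeta^{-1/8}$ for every test whose carrier avoids $B$. For fixed $\delta'>0$ and sufficiently large $C_2$, with probability at least $1-p^{-2}$,*
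$$|Q\cap B|\le\delta'|Q|+C\ell\quad\text{for all clustered }Q,\tag{5}$$
*where $C$ does not depend on $\delta'$.*

*Proof.* Fix a topological ordering of $G^*$, and let $\epsilon=\zeta^{-1/(16d^2+32)}$. For a node $w$, consider all $u,v,S$ with $|S|\le d^2$ whose nodes precede $w$ and lie within $H$-distance $d^2+2$ of it. Given the weights into earlier nodes, the quantities
$$\Sigma_{uw|S}\qquad\text{and}\qquad\Sigma_{w|S}\Sigma_{uv|S\cup\{w\}}=\Sigma_{uv|S}\Sigma_{w|S}-\Sigma_{uw|S}\Sigma_{vw|S}$$
are polynomials of degree at most two in the weights into $w$. There are at most $\Gamma^C$ of them. Put $w$ in $B$ if the absolute value of one of them is less than $\epsilon$ times its largest absolute coefficient.

The Carbery–Wright inequality [3] states that a quadratic $f$ satisfies $\mathbb P(|f|<\epsilon\|f\|_{L^2})\le C\epsilon^{1/2}$ under the uniform law on a convex body. On $[-a,a]^j$ with $j\le d$, the $L^2$ norm is comparable to the largest coefficient, and the joint density of the weights is bounded. So, given the earlier weights, $w\in B$ has probability at most $C\Gamma^C\epsilon^{1/2}\le\epsilon^{1/4}$. Successive conditioning gives $\mathbb P(R\subseteq B)\le\epsilon^{|R|/4}$ for every set $R$.

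A graph of maximum degree $D$ has at most $(eD)^j$ connected $j$-sets through a given node. Thus (5) fails with probability at most
$$\sum_{j\ge1}p\,(2e\Gamma^{2d+17})^j\,\epsilon^{(\delta'j+C\ell)/4}\le p^{-2}.$$
Here $C$ is chosen so that $\epsilon^{C\ell/4}\le p^{-3}$, and then $C_2$ so that $2e\Gamma^{2d+17}\epsilon^{\delta'/4}\le1/2$.

We next read off three coefficients. In the first polynomial, $b_{iw}$ has coefficient $\Sigma_{ui|S}$. The second has constant term $\omega_w\Sigma_{uv|S}$. If $u,v$ are both parents of $w$, then $b_{uw}b_{vw}$ has coefficient $-\Sigma_{u|S}\Sigma_{v|S\cup\{u\}}$ in the second. Hence, for $w\notin B$ and large $C_2$,
$$|\Sigma_{uw|S}|\ge\epsilon|\Sigma_{ui|S}|\quad\text{if }i\to w,\tag{6}$$
$$|\Sigma_{uv|S\cup\{w\}}|\ge\epsilon^2|\Sigma_{uv|S}|,\tag{7}$$
$$|\Sigma_{uv|S\cup\{w\}}|\ge\epsilon^2\quad\text{if }u\to w\leftarrow v.\tag{8}$$

Take a test whose carrier avoids $B$. Discard the nodes of $S$ that are not connected to $\{u,v\}$ in $H[S\cup\{u,v\}]$. This does not change $\Sigma_{uv|S}$. The carrier now has $H$-diameter at most $d^2+2$, so (6)–(8) apply within it.

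In case (a), say $u\to v$, start from the part of $S$ before $v$. Inequality (6), with $w=v$ and $i=u$, gives the lower bound $\epsilon\nu\ge\epsilon^2$. Then add the remaining nodes of $S$ in order, using (7).

In case (b), start from the part of $S$ before $x$, apply (8) with $w=x$, and continue with (7).

In case (c), suppose $u$ precedes $v$, which forces $x\to v$. Let $S'$ be the part of $S$ before $v$. Case (a) bounds $|\Sigma_{ux|S'}|$. Apply (6) with $w=v$ and $i=x$, and continue with (7).

Each case uses at most $d^2+2$ factors, each at least $\epsilon^2$. Their product is at least $\zeta^{-1/8}$. ∎

In particular, a test whose carrier avoids $B$ has $|\rho_{uv|S}|\ge\zeta^{-1/8}/\Gamma\ge\eta$. Let $B_j$ be the set of nodes within distance $j$ of $B$ in the skeleton of $G^*$.

### C.3 Proof of Theorem 2(iii)

We prove (1) for any $W\supseteq B_1$. Let $G$ be the chosen member of $\mathcal E^*\oplus U$, and let $w_U=|\langle U\rangle\cap W|$. Compared with $G^*$, let $G$ have $e_+$ extra and $e_-$ missing adjacencies. Let $e_0$ count the triples that induce the same two-edge path in both skeletons but differ in collider status. Every other member of $U$ contains an extra or missing pair, so
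$$|U|\le(4d+1)(e_++e_-+e_0).$$

Consider one of the $e_-+e_0$ missing edges or paths. Let $u,v$ be its endpoints, with $v$ later in the ordering of $G$. Then $(u,v,\mathrm{Pa}_v(G))$ is a test. This is clear for a missing edge. For a path, the middle node belongs to $\mathrm{Pa}_v(G)$ exactly when it is not a collider in $G$, that is, exactly when it is a collider in $G^*$. Each $v$ arises at most $d^2$ times.

Suppose the carrier contains some $y\in B$. Either $y\in\langle U\rangle$, or $y$ is a true neighbor of $v$, in which case $v\in\langle U\rangle\cap B_1$. In both cases $v$ lies within distance two of $\langle U\rangle\cap W$ in the union of the two skeletons. So at most $Cw_U$ of these tests have carriers that meet $B$.

Each remaining test gives $r_v\ge\eta$ by (2). Since $\tilde n\eta^4\ge\alpha\lambda\zeta^{1/5}\ge16d^2\lambda$,
$$\frac{\tilde n}{8}\sum_vr_v^4\ge2\lambda(e_-+e_0-Cw_U).$$
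Lemma C1 now yields
$$\Delta_*(U)\le-\lambda(e_++e_-+e_0)+C\lambda w_U+C|U|\log p.$$
As $4d+1<5d$, this implies (1) for large $C_1$. ∎

### C.4 The pilot class and proof of Theorem 2(ii) and (iv)

The procedure combines tests within Markov blankets [18] with the elimination method of Dor and Tarsi [8], followed by a repair step.

**Step 1: blankets.** Let $\hat M_v$ maximize $\psi_v(S)$ over $|S|\le d^2$. The true blanket $M_v$, consisting of the parents, children and co-parents of $v$, has at most $d^2$ nodes. We claim that $\hat M_v=M_v$ when $v\notin B_2$.

For $u\in M_v$, the triple $(u,v,M_v\setminus\{u\})$ is a test whose carrier avoids $B$. The coefficient of $\mathsf X_u$ in the regression of $\mathsf X_v$ is the same for every set of regressors $T\supseteq M_v$. Hence
$$|\rho_{uv|T\setminus\{u\}}|\ge\nu\zeta^{-1/8}/\Gamma^2\ge\eta.$$
By (4), $\psi_v(S\cup M_v)>\psi_v(S)$ whenever $S\not\supseteq M_v$. Also by (4), removing from $S\cup M_v$ the nodes outside $M_v$, one at a time, increases the score. The claim follows.

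**Step 2: an estimated family.** Keep the pair $\{u,v\}$ if $u\in\hat M_v$, $v\in\hat M_u$, and the pair is significant given every subset of $\hat M_u\setminus\{v\}$ and every subset of $\hat M_v\setminus\{u\}$. Then discard all pairs at nodes of degree greater than $d$. Call the result the *pilot skeleton*. Its edges are significant given $\emptyset$, so they lie in both $L_1$ and $H$.

Let $\hat F$ consist of these edges, their triangles, and the induced paths $u,x,v$ for which $u,v$ are significant given every set that contains $x$ and is a subset of $\hat M_u\setminus\{v\}$ or of $\hat M_v\setminus\{u\}$.

Two nonadjacent nodes of $G^*$ are separated by the parents of the later one, and this set contains the middle node of any non-collider path of length two between them. Together with (4) and Lemma C2, this shows that the pairs kept at any $v\notin B_4$ are exactly its true edges. After the discarding, the same holds for $v\notin B_5$. A triple of $\hat F\cup F(\mathcal E^*)$ that meets the complement of $B_7$ therefore avoids $B_5$. Its pairs are correct, and the same facts show that it is classified correctly. Thus
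$$Z:=\langle\hat F\triangle F(\mathcal E^*)\rangle\subseteq B_7.$$

**Step 3: repair.** Call $v\in R$ *removable from $R$* if, for all distinct $x,y\in R\setminus\{v\}$,
$$\{x,y,v\}\in\hat F\iff\{x,v\}\in\hat F\text{ and }\{y,v\}\in\hat F.$$
Removability is inherited by subsets. Therefore greedy removal empties $R$ if and only if every nonempty subset of $R$ has a removable node. We then call $R$ *peelable*. A node outside $Z$ with no true child in $R$ is removable from $R$. In particular, every set disjoint from $Z$ is peelable.

Remove nodes greedily from $[p]$ until a set $R$ with no removable node remains. Every node of $R$ is a true ancestor of $Z$, since otherwise the last exception in the true ordering would be removable.

Let $R_1,R_2,\dots$ be the components of $R$ in the pilot skeleton. By exhaustive search in order of size, find a smallest $Y_i\subseteq R_i$ for which $R_i\setminus Y_i$ is peelable. Then $|Y_i|\le|R_i\cap B_7|$. Put $Y=\bigcup_iY_i$. The members of $\hat F$ are connected in the pilot skeleton, so $R\setminus Y$ is peelable.

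List $R\setminus Y$ in reverse order of removal, then $Y$, and then $[p]\setminus R$ in reverse order of removal. Orient the pilot skeleton by this list, and let $\mathcal E_0$ be the resulting class. For a triple that avoids $Y$, removability of its last node shows that it is marked exactly when it belongs to $\hat F$. Hence $\langle\mathcal E_0\ominus\mathcal E^*\rangle\subseteq W$, where
$$W=B_7\cup\{\text{nodes within distance two of }Y\text{ in the pilot skeleton}\}.$$

**Sparsity of $W$.** Let $B^{(i)}$ be the part of $B$ within $H$-distance eight of $R_i$. Every node of $R_i$ is within $H$-distance eight of $B^{(i)}$, and $R_i$ is connected in $H$. So $B^{(i)}$ is connected in $H^{17}$.

Given a clustered set $Q$, let $B'$ consist of the nodes of $B$ within true skeleton distance seven of $Q$, together with every $B^{(i)}$ for which $Y_i$ is within pilot skeleton distance two of $Q$. Then $Q\cup B'$ is clustered. For $\delta'\le1/2$, inequality (5) gives $|B'|\le2\delta'|Q|+2C\ell$.

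The sets $R_i\cap B_7$ are disjoint, and for the selected indices they lie within true skeleton distance seven of $B'$. So does $Q\cap B_7$. Therefore
$$|Q\cap W|\le\{1+(d+1)^2\}(d+1)^7|B'|.$$
A small enough $\delta'$ proves (ii).

**Running time.** By (5), $|B^{(i)}|\le C\ell$. Hence $|R_i|\le C\ell\,\Gamma^8$ and $|Y_i|\le C\ell$. The bound $\sum_{j\le m}\binom{mt}{j}\le(et)^m$ shows that each search visits at most $\Gamma^{C\ell}$ sets. Moreover, for $C_2\ge C$,
$$\Gamma^{C\ell}\le\zeta^{C\ell/C_2}\le(\zeta p)^{C/C_2}\le np.\tag{9}$$
The other steps take polynomial time for fixed $d$. This proves (iv). The total failure probability is at most $4p^{-3}+p^{-2}\le p^{-1}$. ∎

### C.5 Proof of Example 1

At depth $h$, a node has at most $(d+1)^h$ ancestors and at most as many descendants. Its standard deviation is at most $\sqrt a$ plus $da$ times the largest standard deviation of a parent. So we may take $\Gamma\le C^{h+1}$, which proves (a).

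Under a random ordering, the expected number of directed paths with $h$ edges is at most $pd^h/(h+1)!$. Thus $h=O(\log p/\log\log p)$ and $\Gamma=p^{o(1)}$ with probability $1-o(1)$.

If $|b_{uv}|\le1/d$, the variances are at most $a(h+1)^2$. Generate the ordering from independent uniform ranks, and cut $[0,1]$ into $6d$ equal layers. The expected number of connected $j$-sets within one layer is at most $p(ed)^j(6d)^{1-j}$. So with probability $1-o(1)$ all such sets have size $O(\log p)$. A directed path visits the layers monotonically. Hence every node has at most $(C\log p)^{6d}$ ancestors and descendants, and we may take $\Gamma\le(\log p)^C$. ∎

## D Proofs for Sections 5.1 and 5.2

### D.1 Auxiliary lemmas

We work on the event of Theorem 2. Define $\Delta^s_{\mathcal D}$ and $\mathcal X^s(\mathcal D)$ by using $\psi^s$ in place of $\psi$. Since $\psi^0$ is a sum over individual pairs and triples, Lemma 2(i) holds for every $\psi^s$. Also,
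$$\Delta_*^0(U)=-\lambda|U|+2\lambda|U\cap(\mathcal E_0\ominus\mathcal E^*)|.$$
The members of $\mathcal E_0\ominus\mathcal E^*$ lie in $W$, and each node belongs to at most $C$ of them. Thus (1) holds for $s=0$, and by linearity for every $s\in[0,1]$.

**Lemma D1.** *For all $\mathcal D\in\mathcal C$ and $s\in[0,1]$, the set $\mathcal X^s(\mathcal D)$ contains every mode of $\pi^s$ and has $\pi^s$-mass at least $1-e^{-\lambda/(30d)}$.*

*Proof.* Suppose a member of $\mathcal E$ has an edge $u\to v$ outside $L$. Deleting it increases $\psi$ by more than $\lambda/2$. The deletion only unmarks sets that contain both $u$ and $v$. None of these is marked in $\mathcal E_0$, because any two nodes of a set marked in $\mathcal E_0$ are adjacent in $L$. So $\psi^0$ increases by at least $\lambda$.

The class $\mathcal E$ can be recovered from the new class, the nodes $u,v$, and the other parents of $v$. The deletion map is therefore at most $p^{d+1}$-to-one. Such classes have total mass at most $p^{d+1}e^{-\lambda/2}$.

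If $V$ is a $\mathcal D$-piece of $\mathcal E\ominus\mathcal D$, then $\psi^s(\mathcal E\oplus V)=\psi^s(\mathcal E)-\Delta^s_{\mathcal D}(V)$ by Lemma 2. So a given $V$ occurs as a piece with probability at most $e^{\Delta^s_{\mathcal D}(V)}$. The forbidden pieces contribute at most $\sum_{m\ge1}p^{3m}e^{-\lambda m/(20d)}$.

The mass bound follows from (A3). Both modifications increase the score, which proves the claim about modes. ∎

Fix a large constant $K$, and take $\delta=1/(18K)$ in Theorem 2. Call a family *dense* if its members are connected in $H^{2d}$ and each of its $\mathcal E^*$-pieces $U'$ satisfies $|U'|\le K|\langle U'\rangle\cap W|$. Call $\mathcal E$ *tame* if its skeleton lies in $L$ and $\mathcal E\ominus\mathcal E^*$ is contained in a dense family.

**Lemma D2.** *The following classes are tame: $\mathcal E_0$; every member of $\mathcal X^s(\mathcal E^*)$ for $s\in[0,1]$; and every member of $\mathcal X(\mathcal D)$ when $\mathcal D\in\mathcal X(\mathcal E^*)$.*

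*Proof.* All these classes have skeletons in $L\subseteq H^{2d}$, so their marked sets, like those of $\mathcal E^*$, are connected in $H^{2d}$. The first claim follows from Theorem 2(iv), and the second from (1).

For the third, let $U'$ be an $\mathcal E^*$-piece of $(\mathcal E\ominus\mathcal E^*)\cup(\mathcal D\ominus\mathcal E^*)$. Put
$$V_{\mathcal E}=U'\cap(\mathcal E\ominus\mathcal E^*),\qquad V_{\mathcal D}=U'\cap(\mathcal D\ominus\mathcal E^*),\qquad t=\lambda|U'|/(20d).$$
The family $V_{\mathcal D}$ is a union of $\mathcal E^*$-pieces of $\mathcal D\ominus\mathcal E^*$, so $\Delta_*(V_{\mathcal D})\ge-t$. By Lemma 2(ii), $V_{\mathcal E}\triangle V_{\mathcal D}$ is a union of $\mathcal D$-pieces of $\mathcal E\ominus\mathcal D$. So Lemma 2(i) gives
$$\Delta_*(V_{\mathcal E})-\Delta_*(V_{\mathcal D})=\Delta_{\mathcal D}(V_{\mathcal E}\triangle V_{\mathcal D})\ge-t.$$
Combining these bounds with (1) and $|V_{\mathcal E}|+|V_{\mathcal D}|\ge|U'|$, we get
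$$-3t\le\Delta_*(V_{\mathcal E})+\Delta_*(V_{\mathcal D})\le-4t+2C\lambda|\langle U'\rangle\cap W|.$$
This is the required inequality for $K\ge40dC$. ∎

**Lemma D3.** *Let $\mathcal D$ be tame, and let $k=C_3\ell$ with $C_3$ sufficiently large.*

*(i) If $\mathcal E,\mathcal E'$ are tame, every subfamily of a $\mathcal D$-piece of $(\mathcal E\ominus\mathcal D)\cup(\mathcal E'\ominus\mathcal D)$ belongs to $\mathcal L(\mathcal D)$.*

*(ii) $|\mathcal L(\mathcal D)|\le np^2$, and the list can be built in polynomial time.*

*Proof.* (i) Let $U$ be the union of dense families for the three classes. For an $\mathcal E^*$-piece $U'$ of $U$, the set $\langle U'\rangle$ is clustered. Hence
$$|U'|\le3K|\langle U'\rangle\cap W|\le3K(3\delta|U'|+C\ell),$$
and so $|U'|\le6KC\ell$. Take $C_3\ge18KC$. Then both $|U'|$ and $|\langle U'\rangle|$ are at most $k$.

The family $(\mathcal E\ominus\mathcal D)\cup(\mathcal E'\ominus\mathcal D)$ is contained in $U$. By Lemma 2(ii), each of its $\mathcal D$-pieces lies in a single $U'$. Every member of such a piece is marked in $\mathcal E$, $\mathcal E'$ or $\mathcal D$, and so is connected in $L$. The node set of the piece is connected in $L\cup H(\mathcal D)$. This proves (i).

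(ii) Let $Q$ be connected in $L\cup H(\mathcal D)$, with $|Q|\le k$. Take a dense family for $\mathcal D$. Enlarge $Q$ to $Q'$ by adding the node sets of all $\mathcal E^*$-pieces of this family that lie within $H$-distance one of $Q$. By Lemma 2(ii), $Q'$ is clustered. Also,
$$|Q'|\le k+3K|Q'\cap W|\le k+|Q'|/6+3KC\ell,$$
so $|Q'|\le3k$. Counting clustered sets and their subsets shows that there are at most $p\Gamma^{Ck}$ choices of $Q$.

Each $Q$ contains at most $k\Gamma^C$ pairs and triples that are connected in $L$. These form at most $(e\Gamma^C)^k$ families of size at most $k$. By (9), the total count is at most $np^2$. The sets $Q$ can be enumerated by adding one node at a time and removing duplicates. ∎

### D.2 Proof of Theorem 3

Part (i) and the statement about modes follow from Lemma D1.

For (ii), apply Theorem 1 with $\Theta=\mathcal A=\mathcal X(\mathcal D)$, base point $F(\mathcal D)$, and $\mathcal D$-pieces ordered by their smallest node. Condition 1(i) follows from Lemmas D2 and D3.

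By Lemma 2, the intermediate classes $z_i,\bar z_i$ exist, and exchanging a piece preserves the sum of their scores. Their edges are edges of the two endpoints. Each $\mathcal D$-piece of their difference from $\mathcal D$ is such a piece for one of the endpoints. So they belong to $\mathcal X(\mathcal D)$, and Condition 1(ii) holds.

Theorem 2(i) and $|\mathcal C|\le p^{dp}$ show that every stationary probability is at least $4e^{-(np)^2}$. Therefore
$$T_{\rm mix}\le4p\cdot np^2\cdot(np)^2\le(np)^5.$$

For (iii), note that a proposed family is the family of a DAG exactly when $[p]$ is peelable with respect to it, in the sense of Supplement C.4. The reverse order of removal then gives a member DAG. Degrees, pieces and scores can all be computed from member DAGs in polynomial time. Lemma D3 deals with the list. ∎

### D.3 Proof of Theorem 4

Take $\Theta=\mathcal C$, target $\pi^s$, $\mathcal A=\mathcal X^s(\mathcal E^*)$, base point $F(\mathcal E_0)$ and $\mathcal E_0$-pieces. Condition 1 holds by Lemmas 2, D2 and D3.

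The range of $\psi^1-\psi^0$ has length at most $M$, so $0\le\pi^{(i-1)/M}/\pi^{i/M}\le e$. By Theorem 1 and Lemma D1, stage $i$ maps $\pi^{(i-1)/M}$ to a law whose distance from $\pi^{i/M}$ is at most
$$\tfrac e2\big(e^{-\lambda}+e^{-\lambda/(30d)}\big)^{1/2}\le2e^{-\lambda/(60d)}.$$
The initial error is $1-\pi^0(\mathcal E_0)\le\sum_{m\ge1}p^{3m}e^{-\lambda m}\le2p^3e^{-\lambda}$.

Markov kernels contract total variation distance, so these errors add up to at most $2Me^{-\lambda/(60d)}+2p^3e^{-\lambda}\le e^{-\lambda/(100d)}$. The claim about $\mathcal X(\mathcal E^*)$ follows from Lemma D1. The running time follows from Theorem 2(iv) and Lemma D3. ∎

## E Proof for Section 5.3

### E.1 A distribution with two sparse orientations

For all large even $N$, there is a simple cubic bipartite graph $\mathsf B$ with $N$ vertices on each side in which every set of $j\le N$ vertices has at least $h_0j$ boundary edges. Here $h_0>0$ is an absolute constant. One may take the bipartite double cover of a random cubic graph, whose nontrivial eigenvalues have modulus at most $2\sqrt2+o(1)$ with high probability [9]. Properly color the edges of $\mathsf B$ with the colors $1,2,3$.

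Replace each vertex $i$ by a *block* of three nodes $(i,1),(i,2),(i,3)$, and each edge by all nine edges between the two blocks. Let $G^+$ direct all edges from left to right, and let $G^-$ be its reversal. Each has $6N$ nodes, $27N$ edges and degree nine.

The $3\times3$ matrix $O=\mathbf I-\frac23\mathbf 1\mathbf 1^\top$ is orthogonal, with entries $1/3$ and $-2/3$. Put $\mathsf A_{(i,x),(j,y)}=O_{x\kappa}O_{y\kappa}$ if $ij$ is an edge of color $\kappa$, and let all other entries of $\mathsf A$ be zero. Then $\mathsf A=\tilde O\Pi\tilde O^\top$, where $\tilde O$ is block diagonal with blocks $O$, and $\Pi$ exchanges $(i,\kappa)$ and $(j,\kappa)$ for each such edge. Hence $\mathsf A$ is symmetric and $\mathsf A^2=\mathbf I$.

Let $\gamma=1/400$. Give $G^+$ unit error variances and the *special weights* $b_{uv}=\gamma(1-\gamma^2)^{-1/2}\mathsf A_{uv}$. The correlation matrix is then $\mathsf R=\mathbf I+\gamma\mathsf A$. The variables on either side are independent, both marginally and given the other side, and their regressions on the other side involve only their neighbors. So the distribution is Markov with respect to both $G^+$ and $G^-$.

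The rows of $\mathsf A$ are unit vectors and $\|\mathsf A_{SS}\|\le1$. Expanding the Schur complement gives, for every $S$ and distinct $u,v\notin S$,
$$\Big|\mathsf R_{uv|S}-\gamma\mathsf A_{uv}+\gamma^2\sum_{w\in S}\mathsf A_{uw}\mathsf A_{wv}\Big|\le2\gamma^3.\tag{10}$$
Also $|\rho_{uv|S}|\ge|\mathsf R_{uv|S}|$. Put $\eta_0=\gamma^2/200$.

**Lemma E1.** *At the special weights, the following hold.*

*(i) If $u,v$ are adjacent, then $|\rho_{uv|S}|\ge\eta_0$ for every $S$ not containing them.*

*(ii) Suppose $v\notin S$, and $S$ entirely contains some, but not all, of the three blocks adjacent to the block of $v$. Then $|\rho_{uv|S\setminus\{u\}}|\ge\eta_0$ for some $u\ne v$ in the block of $v$.*

*Proof.* Part (i) follows from (10) and $|\mathsf A_{uv}|\ge1/9$.

For (ii), write $v=(j,y)$, and let $i_\kappa$ be the neighbor of $j$ along color $\kappa$. Put $s_\kappa=\sum_{x\colon(i_\kappa,x)\in S}O_{x\kappa}^2$. This equals one exactly when $S$ contains the block $i_\kappa$, so the $s_\kappa$ are not all equal.

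For $u=(j,x)$, the sum in (10) equals $(O\operatorname{diag}(s)O^\top)_{xy}$. If it vanished for both $x\ne y$, row $y$ of $O$ would be an eigenvector of $\operatorname{diag}(s)$. This is impossible, because that row has no zero entry. The sum is a multiple of $1/81$, so some $u$ satisfies $|\mathsf R_{uv|S\setminus\{u\}}|\ge\gamma^2/81-2\gamma^3\ge\eta_0$. ∎

### E.2 The barrier

For a class $\mathcal E$ on these $6N$ nodes, call a right block *full* if $\{v\}\cup\mathrm{Pa}_v(G^+)$ is marked in $\mathcal E$ for some $v$ in the block. Let $m(\mathcal E)$ be the number of full blocks, so that $m([G^+])=N$ and $m([G^-])=0$. Adding or deleting an edge affects only marked sets that contain both its endpoints, so it changes $m$ by at most three. Call $\mathcal E$ *mixed* if $N/3\le m(\mathcal E)\le2N/3$.

Fix a member $G$ of $\mathcal E$ and an ordering, as in Supplement C.1. Let $e_+$ and $e_-$ count its extra and missing adjacencies relative to $G^+$. Let $e_1$ count the nodes with $r_v\ge\eta_0$ at the special weights. By (2) and Lemma E1(i), $e_-\le9e_1$.

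**Lemma E2.** *If $\mathcal E$ is mixed, then $e_++e_1\ge h_0N/(9+30h_0)$.*

*Proof.* Put $t=e_++e_1$. Direct each edge of $\mathsf B$ towards the block whose last node comes later. Call a block *irregular* if it is neither a source nor a sink of this orientation.

For an irregular block with last node $v$, apply Lemma E1(ii) with $S=\mathrm{Pre}_v$. By (2), either $u\to v$ is an extra edge inside the block, or $r_v\ge\eta_0$. So there are at most $t$ irregular blocks.

Let $P^+$ be the set of blocks all of whose edges point from left to right, and $P^-$ the set of blocks all of whose edges point from right to left. No edge joins these sets.

A right block in $P^+$ is full unless an edge at its last node is missing. If a right block in $P^-$ is full, the last node of the marked set is a left node with left parents. This requires an extra edge, and each extra edge serves at most three right blocks. Consequently,
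$$|P^+|\ge m(\mathcal E)-t-3e_+,\qquad|P^-|\ge N-m(\mathcal E)-t-e_-.$$
Both bounds are at least $N/3-10t$. The smaller of the two sets has at most $N$ blocks, and its boundary edges end at irregular blocks. Expansion gives $3t\ge h_0(N/3-10t)$. ∎

Assume $6N\le n$. Apply Lemma C1 to these $6N$ variables with $z=\log n$, once with $G^+$ and once with $G^-$ as the true DAG. Since $n\ge C\lambda$, we have $\tilde n\eta_0^4/8\ge10\lambda$. Hence, with probability $1-o(1)$ at the special weights,
$$\psi(G)-\psi(G^\pm)\le-\lambda e_++9\lambda e_1-10\lambda e_1+CN\log n.$$
By Lemma E2, every class of degree at most $d$ on these nodes then satisfies
$$\psi(\mathcal E)\le\min\{\psi(G^+),\psi(G^-)\}+CN\log n-c\lambda N\,\mathbf 1\{\mathcal E\text{ is mixed}\}.\tag{11}$$

Call the data on these nodes *balanced* if (11) holds for all such classes. There are at most $n^{6dN}$ DAGs to consider. Since $\lambda\ge C\log n$, for balanced data the posterior $\pi'$ on these nodes alone satisfies
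$$\pi'([G^\pm])\ge n^{-C'N},\qquad\pi'(\text{mixed})\le e^{-c'\lambda N},\tag{12}$$
for constants $C',c'>0$.

Now draw the weights uniformly from $[-1,1]$. With probability $n^{-54N}$, all of them lie within $n^{-2}$ of their special values. For such weights, the Kullback–Leibler divergence between the law of the $n$ observations and their law at the special weights is at most $14Nn^{-3}=o(1)$. By Pinsker's inequality, the data are balanced with overall probability at least $\frac12n^{-54N}$.

### E.3 Proof of Theorem 5

Let $N$ be the largest even integer with $n^{(54+C')N}\le p^{1/4}$. The hypotheses ensure that $N$ is large, that $N$ has order $\ell_0$, and that $6N\le n$. Let $G^*$ consist of $\lfloor p/(6N)\rfloor$ disjoint copies of $G^+$, with the remaining nodes isolated. The copies are independent. By a Chernoff bound, with probability at least $1-p^{-2}$, at least $p\,n^{-54N}/(50N)$ of them have balanced data.

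We must account for posterior edges between different components of $G^*$. Nodes in different components are independent given any set. So, by Lemma C1(i), with probability at least $1-4p^{-3}$, deleting any such edge from any DAG of degree at most $d$ increases $\psi$ by at least $\lambda/2$. The deletion preserves the classes induced on the components. As in Lemma D1, it is at most $p^{d+1}$-to-one.

Let $\pi^\otimes$ be the product of the posteriors of the components, which equals $\pi_n$ conditioned on having no such edge. Summing over the number of these edges, we obtain for any event $E$ determined by the induced classes
$$\pi_n(E)\le\pi^\otimes(E)\sum_{j\ge0}(p^{d+1}e^{-\lambda/2})^j\le2\pi^\otimes(E).\tag{13}$$

Let the wall consist of the classes that are mixed on some balanced copy. Divide the other classes into cells by recording, for each balanced copy, whether $m<N/3$ or $m>2N/3$. Different cells are at distance greater than $N/9$. By (12) and (13), the wall has mass at most $2pe^{-c'\lambda N}$, and every cell has mass at most
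$$2\exp\{-p\,n^{-(54+C')N}/(50N)\}\le e^{-\sqrt p}.$$
This proves (i)–(iii) for a sufficiently small $c$.

Finally, let $\mu=\pi_n(\cdot\mid\mathcal X)\le2\pi_n$ and $T=e^{c\lambda\ell_0}$. A chain of radius at most $c\ell_0$ can leave a cell only by entering the wall. Started from $\mu$, it visits the wall by time $T$ with probability at most $2(T+1)T^{-3}\le4T^{-2}$. By Markov's inequality, from every start outside a set of $\mu$-mass at most $2/T$, it stays in one cell until time $T$ with probability at least $1-2/T$. Throughout that time its distance from $\mu$ is at least $1-2/T-2e^{-\sqrt p}$. ∎
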